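# The Price of Strong Regret and Violation in Black-Box Primal-Dual Methods for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study primal-dual methods for *constrained MDPs* (CMDPs) under *strong* regret and *strong* violation, where errors made in different episodes cannot cancel. Stradi et al. (2024) bound both metrics by pairing an adversarial regret minimizer with a new dual rule. With state set $X$, action set $A$ and $T$ episodes, their analysis pays the primal regret plus an additive term of order $|X|\sqrt{|A|T}$. Regret minimizers with rate $\sqrt{|X||A|T}$ have since been found, so one may hope to reduce the additive term to that rate too.

We show that this is impossible, and that the right order is $|X|^{3/4}\sqrt{|A|T}$. We construct a single regret minimizer, minimax optimal up to logarithms, with which *every* Lagrangian dual rule suffers strong regret plus violation $\Omega(|X|^{3/4}\sqrt{|A|T})$. This holds with one constraint and known rewards and costs, even if the dual rule knows the code and all the data of the regret minimizer. We match the bound with an efficient dual rule that works with any primal algorithm. We also show that the original rule does pay $\Omega(|X|\sqrt{|A|T})$.

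## 1 Introduction

In a CMDP (Altman, 1999), a learner maximizes expected reward while keeping expected costs below given thresholds. When the CMDP is learned online, performance is measured by regret and constraint violation. The *weak* versions of these metrics add up signed errors, so a cautious episode can pay for an unsafe one. The *strong* versions add up positive parts only.

Primal-dual methods are attractive because they are modular. A *primal algorithm* for unconstrained adversarial MDPs chooses the policies, and a *dual rule* chooses the Lagrangian losses that it receives. For the weak metrics, gradient ascent on the multipliers converts any primal regret bound into a CMDP guarantee, at essentially no extra cost.

Stradi et al. (2024) obtained such a conversion for the strong metrics. Their algorithm, CPD-PO, evaluates the current policy in the empirical model and switches on a large multiplier when the policy looks infeasible. Their analysis uses nothing about the primal algorithm except its regret. It bounds the strong metrics by a multiple of that regret plus an additive term, which we call the *price* of the dual rule.

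In their paper, both terms have order $|X|\sqrt{|A|T}$. The minimax regret of adversarial MDPs is now known to scale as $\sqrt{|X||A|T}$ (Levy et al., 2026; Li and Tsuchiya, 2026). This raises the following question:

> *How small can the **price** of a dual rule be under the **strong** metrics? Can it match the regret of an **optimal** primal algorithm?*

We determine the optimal price, and it is larger than the optimal primal regret by a factor $|X|^{1/4}$. The table omits polynomial factors in the horizon, the number of constraints and the inverse Slater parameter. These factors are logarithmic in our hard instances.

| Metrics | Dual rule | Price | Reference |
|---|---|---|---|
| weak | gradient ascent | $\widetilde{\mathcal O}(\lvert X\rvert^{1/2}\sqrt{\lvert A\rvert T})$ | standard; see Appendix D |
| strong | best possible | $\widetilde\Theta(\lvert X\rvert^{3/4}\sqrt{\lvert A\rvert T})$ | **Theorems 1 and 3** |
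| strong | that of CPD-PO | $\widetilde\Theta(\lvert X\rvert\sqrt{\lvert A\rvert T})$ | upper: Stradi et al. (2024); lower: **Theorem 2** |

The cause is statistical. Tracking the value of the current policy of a learning algorithm has minimax cumulative error of order $|X|^{3/4}\sqrt{|A|T}$ (Corollary 1). Thus, evaluating a learner can be harder than learning.

Our lower bounds hold for $T\ge|X|^{7/2}|A|$. They concern schemes that play the policies of a black-box primal algorithm, and they do not apply to all CMDP algorithms. They show that beating the exponent $3/4$ requires using more about the primal algorithm than its regret, or leaving this class of schemes. We do not determine the optimal dependence on the remaining parameters.

## 2 Related Works

**Strong metrics.** Efroni et al. (2020) obtain $\sqrt T$ strong bounds by linear programming. Müller et al. (2024) give the first sublinear primal-dual bounds, which Stradi et al. (2024) improve to $\sqrt T$. Later work studies near-constant strong violation (Zuo et al., 2026) and the sample complexity of online CMDPs (Liu et al., 2026). Black-box schemes for weak metrics appear in Castiglioni et al. (2022). For our setting, the best lower bound we know of has order $\sqrt{|X||A|T}$ and comes from unconstrained MDPs (Domingues et al., 2021).

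**Adversarial MDPs.** Li and Tsuchiya (2026) attain the minimax rate up to logarithms and a lower-order term. We use the following result of Levy et al. (2026), only to interpret Theorem 1. In every layered MDP with horizon $L$, unknown transitions, bandit feedback and losses fixed in advance, their algorithm SN-PO has regret $\widetilde{\mathcal O}(L^{7/4}\sqrt{|X||A|T})$ with high probability.

**Techniques.** The closest construction to ours is that of Elder (2016) in adaptive data analysis; see Section 5.2. Placing many hard distributions at the leaves of a tree follows Jin et al. (2020). Our posterior analysis uses planting (see Achlioptas and Coja-Oghlan, 2008). Theorem 2 adapts the standard attack on empirical means (Dwork et al., 2015). Our estimator combines exponentiated gradient (Kivinen and Warmuth, 1997) with value-targeted regression (Ayoub et al., 2020), adding restarts from the empirical distribution.

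## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

We follow the notation of Stradi et al. (2024). States are split into layers $X_0,\dots,X_L$, with $X_0$ and $X_L$ singletons. The unknown transition function $P$ moves from each layer to the next. Rewards and costs lie in $[0,1]$, have means $r$ and $g_1,\dots,g_m$, and are observed along the trajectory.

For a Markov policy $\pi$, let $V^{\pi,P}(x,v)$ be the expected sum of the vector $v$ from state $x$ onwards. We omit $x$ when it is the initial state, and $P$ when it is the true transition function. An optimal policy $\pi^*$ maximizes $V^\pi(r)$ subject to $V^\pi(g_i)\le\alpha_i$ for all $i$, where $\alpha_i\in[0,L]$. Its value is $\mathrm{OPT}$. The Slater parameter is $\rho=\max_\pi\min_i(\alpha_i-V^\pi(g_i))>0$. The strong metrics are
$$R_T=\sum_{t=1}^T[\mathrm{OPT}-V^{\pi_t}(r)]^+,\qquad V_T=\max_{i\in[m]}\sum_{t=1}^T[V^{\pi_t}(g_i)-\alpha_i]^+ .$$

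Let $q_t(x,a)$ be the probability that $\pi_t$ visits $(x,a)$. Let $N_t(x,a)$ count the visits *before* episode $t$, and put $N_t^+=\max\{1,N_t\}$.

### 3.2 Primal-Dual Schemes

Episode $t$ of a primal-dual scheme has three steps.

1. The primal algorithm outputs $\pi_t$.
2. The dual rule sees $\pi_t$ and the whole past, and chooses $\ell_t\in[0,1]^{X\times A}$.
3. The policy $\pi_t$ is played. The primal algorithm observes the trajectory and the values of $\ell_t$ along it.

Let $\mathcal F_t$ be the history at the end of Step 2. The primal regret is
$$\mathrm{Reg}_T=\max_\pi\sum_{t=1}^T\big(V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\big).$$

**Definition 1.** Let $\kappa\ge1$. A dual rule is *$\kappa$-Lagrangian* if, whenever rewards and costs are deterministic, for every $t$ there are real numbers $\beta_t,\lambda_{t,0},\dots,\lambda_{t,m}$ such that
$$\Big|\ell_t(x,a)-\beta_t+\lambda_{t,0}\,r(x,a)-\sum_{i\in[m]}\lambda_{t,i}\,g_i(x,a)\Big|\le\frac{\kappa}{\sqrt{N_t^+(x,a)}}\quad\text{for all }(x,a).$$

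The definition allows arbitrary multipliers, shifts and rescalings, as well as confidence bonuses. The rule may be randomized and computationally unbounded, and it may know everything except $P$. In informal statements, $\kappa$ is polylogarithmic.

A rule has *price* $E$ if, for every primal algorithm and every CMDP with the given parameters,
$$R_T+V_T\le \mathrm{poly}(L,m,1/\rho)\,[\mathrm{Reg}_T]^++E$$
with probability at least $1-10^{-4}$.

### 3.3 The Dual Rule of CPD-PO

Fix $\delta\in(0,1/e]$. Let $\iota=\ln(T|X||A|m/\delta)$, $\xi_t=\min\{1,2\sqrt{\iota/N_t^+}\}$ and $\Lambda=(L+1)/\rho$. Let $\widehat r_t,\widehat g_{t,i},\widehat P_t$ be the empirical estimates, which are zero at unvisited pairs. Put $\overline r_t=\widehat r_t+\xi_t$ and $\underline g_{t,i}=\widehat g_{t,i}-\xi_t$. With its loss rescaled to $[0,1]$, the rule is
$$\lambda_{t,i}=\Lambda\,\mathbb 1\{V^{\pi_t,\widehat P_t}(\underline g_{t,i})>\alpha_i\},\qquad 
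\ell_t=\frac12+\frac{-\overline r_t+\sum_i\lambda_{t,i}(\underline g_{t,i}-\alpha_i/L)}{4(1+m\Lambda)}.\tag{1}$$
It is $2\sqrt\iota$-Lagrangian.

The original pseudocode includes episode $t$ in the estimates. We use the first $t-1$ episodes, because primal regret bounds require $\ell_t$ to be fixed before the trajectory is drawn. We also use one confidence width for rewards and costs.

## 4 The Hard Instances

Let $b$ be a power of two larger than an absolute constant, and let $|A|$ be even. Set
$$d=16b,\qquad S=2bd=32b^2,\qquad K=S|A|,\qquad n=T/K,\qquad \epsilon=\sqrt{b/(8n)}.$$
Split $A$ into halves $A_0$ and $A_1$.

**Layers.** The first four layers are single states $z_0,z_1,z_2,z_3$. They are followed by the levels of a complete binary tree with $S$ leaves, a layer $Y$ of $S$ states, and the terminal state. Thus $|X|=3S+4$ and $L=\log_2S+6$.

Through Section 6.3 we assume $T\ge|X|^{7/2}|A|$, so that $n\ge S^{5/2}\ge b^5$. The symbol $o(1)$ denotes a quantity that vanishes as $b\to\infty$, uniformly in the other parameters.

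**Transitions.** At an inner node of the tree, an action in $A_h$ leads to child $h$. Let $\mathcal K$ be the set of the $K$ leaf-action pairs. Each $k\in\mathcal K$ leads to $Y$ according to a distribution $P_k$. These distributions are the only unknowns.

**Rewards and costs.** There is one constraint, with $\alpha=5/2$. Reward and cost both equal a deterministic function $g$. It is $1$ at $z_2$, at $z_3$ and on $Y\times A_1$, and $0$ elsewhere. Hence $V^\pi(g)$ is $2$ plus the probability that the last action is in $A_1$. It follows that $\mathrm{OPT}=5/2$, $\rho=1/2$ and
$$R_T+V_T=\sum_{t=1}^T\big|V^{\pi_t}(g)-5/2\big|.\tag{2}$$
The uniform policy is always optimal, so everything lost on these instances is lost by the scheme itself.

**Leaf distributions.** Identify $Y$ with $[b]\times[d]\times\{\pm1\}$, and let $U$ be uniform on $Y$. Let $H$ be a $b\times b$ Hadamard matrix. For a *block* $i\in[b]$ and a *word* $w\in\{\pm1\}^d$, define
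$$\varphi_i(y)=y^{(3)}H_{i,y^{(1)}}\mathbf e_{y^{(2)}}\in\mathbb R^d,\qquad f_{i,w}(y)=\langle w,\varphi_i(y)\rangle\in\{\pm1\}.$$
Then $\mathbb E_U[f_{i,w}f_{i',w'}]=\mathbb 1\{i=i'\}\langle w,w'\rangle/d$. For $\mathbf w=(w_1,\dots,w_b)$, put
$$F_{\mathbf w}=\sum_{i\in[b]} f_{i,w_i},\qquad Z_{\mathbf w}=\mathbb E_U\,e^{\epsilon F_{\mathbf w}},\qquad P_{\mathbf w}(y)=\frac{e^{\epsilon F_{\mathbf w}(y)}}{S Z_{\mathbf w}}.$$

**Lemma 1.** *For all $\mathbf w,\mathbf w',i,w$:*

- *(a) $P_{\mathbf w}(y)\ge1/(2S)$ for every $y$;*
- *(b) $(Z_{\mathbf w}/Z_{\mathbf w'})^j\le2$ for $0\le j\le2n$;*
- *(c) $|\langle P_{\mathbf w},f_{i,w}\rangle-\epsilon\langle w,w_i\rangle/d|\le\epsilon/100$, and $\|\mathbb E_{P_{\mathbf w}}\varphi_i\|_2^2\le1.03\,\epsilon^2/d$.*

**The prior.** An *index* is a pair $(l,o)$ with *level* $l\in[b]$ and $o\in[2^l]$. A *codebook* $\mathcal C$ assigns a word $\mathcal C_i(l,o)$ to every block and index. It is *separated* if any two words with the same block and different indices have inner product at most $d/2$.

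Given $\mathcal C$, draw independent indices $\theta_1,\dots,\theta_b$ with $\mathbb P(\theta_i=(l,o))=2^{-l}/b$, and set $w_i=\mathcal C_i(\theta_i)$. This defines a prior on $P_{\mathbf w}$. The distributions $P_k$ are independent draws from it.

A sample from $P_{\mathbf w}$ is *critical* if, for some block $i$ and index $\theta$, the posterior probability of $\{\theta_i=\theta\}$ lies in $[1/5,4/5]$. We call $(i,\theta)$ a *witness*.

## 5 A Hard Primal Algorithm

### 5.1 The PROBE Algorithm

PROBE wraps an arbitrary regret minimizer $\mathsf B$. It plays policies that are hard to evaluate for as long as it can certify that its regret is small. Otherwise, it hands over to $\mathsf B$. It is defined on *every* MDP with the layers of Section 4, whatever the transitions and losses.

Let $T_0=\lceil\sqrt{KT}\rceil$ and $\gamma=\sqrt{K/T}$. A trajectory reaches a state *properly* if all its earlier moves from inner nodes go to the child prescribed in Section 4.

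The algorithm maintains a nominal probability $p_t$ of ending with an action in $A_1$. Let $\psi_t(x,a)$ equal $p_t$ on $Y\times A_1$, $1-p_t$ on $Y\times A_0$, and $1$ elsewhere. Define the tolerances
$$e_t(x,a)=\min\Big\{1,\ 16\kappa\sqrt{\frac{K\ln T}{1+\sum_{s<t}\psi_s(x,a)}}\Big\}.$$
Write $e_{t,h}$ for their value on $Y\times A_h$, and $e_t^\circ$ for their value elsewhere. Note that $e_t^\circ\le e_{t,h}$.

> **Algorithm 1: PROBE($\mathsf B$)**
>
> Play the uniform policy for $T_0$ episodes, and set $p_t=1/2$ for $t\le T_0+1$.
>
> **Test 1:** every nonterminal state was reached properly at least $T_0/(4S)$ times.
>
> For $t=T_0+1,\dots,T$:
>
> 1. Let $k_t$ be the next element of $\mathcal K$ in cyclic order. Put $\nu_t(k)=\frac1{2K}+\frac12\mathbb 1\{k=k_t\}$.
> 2. Using the history, choose a *probe* $f_t\in[-1,1]^Y$ and a *center* $v_t\in[-1,1]$. Put $\omega_t=\frac18\mathbb 1\{p_t\in[\frac13,\frac23]\}$.
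> 3. Act uniformly at $z_0,\dots,z_3$, and follow $\nu_t$ in the tree. At $y\in Y$, choose $A_1$ with probability $p_t+\omega_t(f_t(y)-v_t)$ and $A_0$ otherwise, then act uniformly in that half.
> 4. Let $y_t$ be the visited state of $Y$. Let $\widehat c_t$ be the loss observed at $z_2$ minus the loss observed at $z_0$.
> 5. Let $p_{t+1}$ be the projection of $p_t-\big(\widehat c_t-8(e_{t,1}-e_{t,0})\big)/\sqrt T$ onto $[\gamma,1-\gamma]$.
> 6. **Test 2:** any two pairs visited in this episode with the same value of $g$ have losses differing by at most the sum of their tolerances.
> 7. **Test 3:** $M_t:=\sum_{T_0<s\le t}\widehat c_s\,\omega_s(f_s(y_s)-v_s)\le\sqrt{KT}$.
>
> When a test fails, run a fresh copy of $\mathsf B$ on all remaining episodes.

Following $\nu_t$ means the following. Let $\nu_t(x)$ be the mass of the leaf-action pairs below node $x$. At an inner node with children $x^0,x^1$, play each $a\in A_h$ with probability $2\nu_t(x^h)/(|A|\nu_t(x))$. At a leaf, play $a$ with probability $\nu_t(x,a)/\nu_t(x)$.

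The main lower bound uses *posterior probes*, defined from a fixed codebook. If the transitions observed so far from $k_t$ form a critical sample, take its first witness $(i,\theta)$ and set $f_t=f_{i,\mathcal C_i(\theta)}$. Otherwise set $f_t=0$. The center is
$$v_t=\sum_k\nu_t(k)\langle\overline P_{t,k},f_t\rangle,$$
where $\overline P_{t,k}$ is the posterior mean of $P_k$. These are deterministic functions of the data. We do not claim that they can be computed efficiently.

### 5.2 Comparison with Lower Bounds in Adaptive Data Analysis

In the attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015), the analyst knows the population. The analogue here would be a primal algorithm that knows $P$. PROBE knows only what the dual rule knows. Nissim et al. (2023) also remove this asymmetry, for computationally bounded mechanisms.

Elder (2016) introduced the idea we build on: a prior supported on a code can leave the posterior very uncertain in one direction. In that work the sample is fixed, and the analyst does not see it. Our sample is public and keeps growing, so each ambiguity is soon resolved. We therefore need a new ambiguity to be available in a constant fraction of all episodes. The random levels and the orthogonal blocks provide it.

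## 6 Theoretical Analysis

### 6.1 Results on the Posterior

**Lemma 2.** *Draw all words of $\mathcal C$ independently and uniformly, and draw $P_{\mathbf w}$ from the resulting prior. For every integer $j\in[n/8,2n]$, a sample of size $j$ from $P_{\mathbf w}$ is critical with probability at least $1/24$. Moreover, $\mathcal C$ is separated with probability $1-o(1)$.*

This lemma explains the exponent. The level shifts the posterior log-odds of the true word by an amount spread over a range of length $\Theta(b)$. Each block is therefore ambiguous with probability of order $1/b$, and an ambiguous block causes an error of order $\sqrt{b/n}$. There is room for order $S/b$ orthogonal blocks, so one of them is likely to be ambiguous as long as $b\lesssim\sqrt S$. The resulting error is $S^{1/4}/\sqrt n$.

### 6.2 Primal Algorithm

The wrapper adds little regret, in any environment.

**Lemma 3.** *Consider any MDP with the layers of Section 4, any choice of probes and centers, and any adaptively chosen losses. With probability at least $1-\delta$, the regret of PROBE over the episodes before the hand-over is*
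$$\mathcal O\Big(L\big(\kappa\sqrt{\ln T}+\ln(1/\delta)\big)\sqrt{|X||A|T}\Big).$$

Regret is subadditive over time intervals. Hence PROBE($\mathsf B$) inherits the guarantee of $\mathsf B$, whether for oblivious or adaptive losses, up to this term. In particular, PROBE(SN-PO) is minimax optimal up to logarithms, in the same sense as SN-PO.

A Lagrangian rule is unlikely to trigger the hand-over. Let PROBE$^\circ$ be the variant that computes the tests but ignores their outcomes. The two variants coincide until a test fails.

**Lemma 4.** *Run PROBE$^\circ$ against a $\kappa$-Lagrangian rule on an instance of Section 4.*

- *(a) Suppose $P_k(y)\ge1/(2S)$ for all $k,y$. With probability $1-o(1)$, Tests 1 and 2 never fail, and $\min\{1,\kappa/\sqrt{N_t^+}\}\le e_t$ for all episodes and pairs.*
- *(b) With posterior probes and the $P_k$ drawn from the corresponding prior, with probability $1-o(1)$ Test 3 never fails.*

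### 6.3 Regret and Violation

We can now state the main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sizes in Section 4, all $T\ge|X|^{7/2}|A|$ and all $\kappa\ge1$. There is a codebook such that, for every $\mathsf B$ and every $\kappa$-Lagrangian dual rule, some CMDP with $m=1$ and $\rho=1/2$ has this property. With probability at least $1/1000$, PROBE($\mathsf B$) with posterior probes attains*
$$\mathrm{Reg}_T\le\widetilde{\mathcal O}\big(\kappa\sqrt{|X||A|T}\big)\qquad\text{and}\qquad R_T+V_T\ge c\,|X|^{3/4}\sqrt{|A|T}.$$

The primal algorithm is fixed before the dual rule, so the rule may be designed for it. The bound is on the sum because a rule can always favor one metric, by ignoring either the reward or the constraint.

For the rule of CPD-PO, a simpler probe gives a larger bound, on the violation alone.

**Theorem 2.** *Let $|X|^{7/2}|A|\le T\le e^{\sqrt{|X|}}$, and consider rule (1) with $\delta\ge1/T$. There are probes, centers and an instance of Section 4 such that, for every $\mathsf B$, with probability $1-o(1)$ PROBE($\mathsf B$) attains*
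$$\mathrm{Reg}_T\le\widetilde{\mathcal O}\big(\sqrt{|X||A|T}\big)\qquad\text{and}\qquad V_T\ge c\,|X|\sqrt{|A|T}.$$

Thus a better primal regret bound alone cannot improve the dependence on $|X|$ in Theorem 2 of Stradi et al. (2024).

### 6.4 A Matching Dual Rule

We now consider arbitrary CMDPs and arbitrary $T$. The only change to (1) is that $\widehat P_t$ is replaced by an estimate $Q_t$ trained on the value functions being queried.

Suppose that vectors $u_{t,1},\dots,u_{t,m}\in[-1,1]^{X\times A}$, chosen before the trajectory, are to be evaluated under $\pi_t$. Each pair $(x,a)$ runs the following procedure, and $Q_t$ collects the estimates held at the start of episode $t$.

> **Algorithm 2: Transition estimate for $(x,a)$**
>
> For $J=1,2,4,\dots$, phase $J$ consists of visits $J,\dots,2J-1$ to $(x,a)$.
>
> 1. Begin the phase with $Q(x')$ proportional to one plus the number of transitions to $x'$ in the first $J-1$ visits. Here $x'$ ranges over the next layer.
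> 2. Suppose a visit in episode $t$ leads to $x^+$. Put $f_i=V^{\pi_t,Q_t}(\cdot,u_{t,i})/L$ on the next layer, and update
> $$G=\frac1m\sum_{i\in[m]}\big(\langle Q,f_i\rangle-f_i(x^+)\big)f_i,\qquad Q_{\rm new}(x')\propto Q(x')\,e^{-\sqrt{|X|}\,G(x')/J}.$$

The updates cost no more than the dynamic programming that CPD-PO already performs.

**Lemma 5.** *For any adaptively chosen $\pi_t$ and $u_{t,i}$, with probability at least $1-\mathcal O(\delta)$,*
$$\mathcal E:=\sum_{t=1}^T\sum_{i\in[m]}\big|V^{\pi_t,Q_t}(u_{t,i})-V^{\pi_t}(u_{t,i})\big|\le\mathcal O\big(\iota\, mL^{3/2}|X|^{3/4}\sqrt{|A|T}\big).$$

**Theorem 3.** *Use rule (1) with $Q_t$ in place of $\widehat P_t$, where $u_{t,i}=\underline g_{t,i}$. For every CMDP and every primal algorithm, with probability at least $1-\mathcal O(\delta)$,*
$$\max\{\rho R_T,\ V_T\}\le16\,mL\,[\mathrm{Reg}_T]^++\widetilde{\mathcal O}\big(mL^{5/2}|X|^{3/4}\sqrt{|A|T}\big).$$

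This rule is $2\sqrt\iota$-Lagrangian, so Theorems 1 and 3 determine the optimal price. Here $\mathrm{Reg}_T$ is the regret on the adaptive losses that the rule generates. The bounds of Levy et al. (2026) and Li and Tsuchiya (2026) are stated for oblivious losses, and we do not claim that they apply to this term.

The same proofs give a statement that does not involve constraints.

**Corollary 1.** *Suppose a predictor must estimate $V^{\pi_t}(g)$ before each episode, for a known $g\in[0,1]^{X\times A}$. Against every learner, cumulative absolute error $\widetilde{\mathcal O}(L^{3/2}|X|^{3/4}\sqrt{|A|T})$ is attainable with high probability. For the sizes in Theorem 1, there is a deterministic learner against which every predictor has expected error $\Omega(|X|^{3/4}\sqrt{|A|T})$ on some MDP.*

## Appendix

- Appendix A analyzes the prior (Lemmas 1 and 2).
- Appendix B analyzes PROBE (Lemmas 3 and 4).
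- Appendix C proves the lower bounds.
- Appendix D proves the upper bounds.

## A The Posterior

**Proof of Lemma 1.** Write $F=F_{\mathbf w}$. We have $|F|\le b$, $\mathbb E_UF^2=b$ and $\epsilon b\le1/b$. Hence $SP_{\mathbf w}(y)\ge e^{-2\epsilon b}\ge1/2$, which is (a).

Since $F$ is odd in $y^{(3)}$, we have $Z_{\mathbf w}=\mathbb E_U\cosh(\epsilon F)$. Therefore
$$1+\epsilon^2b/2\le Z_{\mathbf w}\le1+\epsilon^2b/2+\epsilon^4b^3.$$
The quantity in (b) is then at most $\exp(2n\epsilon^4b^3)=\exp(b^5/(32n))\le2$.

Let $\phi$ be any function that is odd in $y^{(3)}$. Then $\mathbb E_{P_{\mathbf w}}\phi=\mathbb E_U[\phi\sinh(\epsilon F)]/Z_{\mathbf w}$. Also $|\sinh(\epsilon F)/Z_{\mathbf w}-\epsilon F|\le2(\epsilon b)^3\le\epsilon/100$. Thus
$$\big|\mathbb E_{P_{\mathbf w}}\phi-\epsilon\,\mathbb E_U[\phi F]\big|\le\frac{\epsilon}{100}\,\mathbb E_U|\phi|.$$
Taking $\phi=f_{i,w}$ gives the first part of (c). Each coordinate $\phi$ of $\varphi_i$ has $|\mathbb E_U[\phi F]|=\mathbb E_U|\phi|=1/d$, which gives the second part. ∎

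**Proof of Lemma 2.** Each block has fewer than $2^{b+1}$ words. By Hoeffding's inequality, separation fails with probability at most $b\,4^{b+1}e^{-d/8}=o(1)$.

*Step 1: planting.* The joint law of the codebook, the indices and the sample can be generated in the following order.

1. Draw $\mathbf w$ uniformly, and then draw $y_1,\dots,y_j$ from $P_{\mathbf w}$.
2. Draw an independent uniform codebook $\mathcal C'$.
3. Draw $\theta_1,\dots,\theta_b$ independently from their prior. Obtain $\mathcal C$ by overwriting each $\mathcal C'_i(\theta_i)$ with $w_i$.

Put $\sigma=j\epsilon^2\in[b/64,b/4]$ and
$$\Phi_i=\sum_{s\le j}\varphi_i(y_s),\qquad \Gamma_i=e^{\epsilon\langle w_i,\Phi_i\rangle},\qquad W_i=\sum_{(l,o)}2^{-l}e^{\epsilon\langle\mathcal C_i'(l,o),\Phi_i\rangle}.$$
Call block $i$ *good* if $1\le\Gamma_i/W_i\le2^b$. This event is determined before the indices are drawn.

*Step 2: each block is good with probability at least $1/6$.* Condition on $\mathbf w$. By Lemma 1(c), $\ln\Gamma_i$ has mean in $[0.99\sigma,1.01\sigma]$, and its variance is at most $\sigma$. So it lies in $[0.9\sigma,1.1\sigma]$ with probability $1-o(1)$.

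Since $\|\varphi_i(y)\|_2=1$, the same lemma gives
$$\mathbb E\,\epsilon^2\|\Phi_i\|_2^2\le\sigma+1.03\,\sigma^2/d\le1.02\,\sigma.$$
By Markov's inequality, $\epsilon^2\|\Phi_i\|_2^2\le1.6\sigma$ with probability at least $0.36$. Both events hold together with probability at least $1/3$. Fix a sample for which they do.

Over the draw of $\mathcal C'$, the inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb EW_i\le be^{0.8\sigma}$. Hence $W_i\le4be^{0.8\sigma}$ with probability at least $3/4$. Also with probability at least $3/4$, one of the two words of level one has nonnegative inner product with $\Phi_i$, and then $W_i\ge1/2$. So, with probability at least $1/2$ and for large $b$,
$$1\le\frac{e^{0.1\sigma}}{4b}\le\frac{\Gamma_i}{W_i}\le2e^{1.1\sigma}\le2^b.$$

*Step 3: drawing the indices.* Condition on $\mathbf w$, the sample and $\mathcal C'$. A good block has a level $l\in[b]$ with $2^{-l}\Gamma_i\in[W_i/2,W_i]$. At most one term of $W_i$ exceeds $W_i/2$. Hence, with probability at least $1/(2b)$, the index $\theta_i$ has level $l$ and overwrites a term of size at most $W_i/2$. Call this a success.

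Given $\mathcal C$ and the sample, the posterior probability of an index tuple $((l_i,o_i))_i$ with words $\mathbf w'$ is proportional to
$$Z_{\mathbf w'}^{-j}\prod_{i\in[b]}2^{-l_i}e^{\epsilon\langle w_i',\Phi_i\rangle}.$$
Without the first factor, the odds of the true index of a successful block would lie in $[1/2,2]$. By Lemma 1(b), that factor changes the odds by a factor of at most two. The posterior probability of the true index therefore lies in $[1/5,4/5]$, and the sample is critical.

Successes are conditionally independent across blocks. With $G$ good blocks, some success occurs with probability at least $1-e^{-G/(2b)}\ge G/(4b)$. Since $\mathbb EG\ge b/6$, the claim follows. ∎

## B The Primal Algorithm

Call an MDP *covered* if the uniform policy reaches every nonterminal state properly with probability at least $1/(8S)$. In a covered MDP, PROBE$^\circ$ satisfies
$$q_t(x,a)\ge\frac{\psi_t(x,a)}{32K}\ge\frac{\gamma}{32K}\qquad\text{for all }t,x,a.\tag{3}$$
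Indeed, along a proper path the action probabilities in the tree telescope. Since $\nu_t\ge1/(2K)$, their product is at least half of its value under the uniform policy. At $y\in Y$, the half containing $a$ is chosen with probability between $\psi_t(y,a)/4$ and $2\psi_t(y,a)$.

**Proof of Lemma 3.** If $\delta\le e^{-\sqrt n/12}$, the claim follows from the trivial bound $LT$. So assume $\delta>e^{-\sqrt n/12}$.

The first $T_0$ episodes contribute at most $LT_0$. If the MDP is not covered, a Chernoff bound shows that Test 1 passes with probability at most $e^{-T_0/(24S)}\le\delta$. We may therefore assume that it is covered. All sums below range over the episodes after $T_0$ and before the hand-over.

*Step 1: few episodes are irregular.* Let $\mu_{t,0}$ and $\mu_{t,1}$ be medians of $\ell_t(z_0,\cdot)$ and $\ell_t(z_2,\cdot)$. Call episode $t$ *irregular* if some pair satisfies
$$|\ell_t(x,a)-\mu_{t,g(x,a)}|>4e_t(x,a).$$
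We claim that Test 2 then fails with conditional probability at least $\gamma/(64K)$.

Assume $g(x,a)=0$. The other case uses $z_2,z_3$ in place of $z_0,z_1$. The action at each of $z_0,\dots,z_3$ is uniform and independent of the rest of the trajectory.

- Suppose $x\ne z_0$. With probability at least $q_t(x,a)/2$, the pair is visited and the loss observed at $z_0$ lies weakly on the opposite side of $\mu_{t,0}$. The test then fails.
- Suppose $x=z_0$, and let $\mu'$ be a median of $\ell_t(z_1,\cdot)$. If $|\ell_t(x,a)-\mu'|>2e_t^\circ$, the same argument applies with $z_1$. Otherwise $|\mu'-\mu_{t,0}|>2e_t^\circ$, and the losses at $z_0$ and $z_1$ fail the test with probability at least $1/4$.

The claim now follows from (3). Hence, with probability $1-\delta/2$, there are at most $\mathcal O(\sqrt{KT}\ln(2/\delta))$ irregular episodes before the hand-over.

*Step 2: regret in one episode.* Let $\beta$ be the mean of $\ell_t(z_0,\cdot)$, and let $c_t=\mathbb E[\widehat c_t\mid\mathcal F_t]$. In a regular episode, $|\ell_t-\beta-c_tg|\le8e_t$ at every pair. Put
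$$\zeta_t=\omega_t\big(\mathbb E[f_t(y_t)\mid\mathcal F_t,P]-v_t\big),\qquad \bar e_t=p_te_{t,1}+(1-p_t)e_{t,0}.$$
Then $V^{\pi_t}(g)=2+p_t+\zeta_t$. Any comparator has $V^\pi(g)=2+p$, where $p\in[0,1]$ does not depend on $t$. Hence
$$V^{\pi_t}(\ell_t)\le L\beta+c_t(2+p_t+\zeta_t)+8Le_t^\circ+16\bar e_t,$$
$$V^{\pi}(\ell_t)\ge L\beta+c_t(2+p)-8Le_t^\circ-8\big(pe_{t,1}+(1-p)e_{t,0}\big).$$
Subtracting gives
$$V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\le\big(c_t-8(e_{t,1}-e_{t,0})\big)(p_t-p)+c_t\zeta_t+16Le_t^\circ+24\bar e_t.\tag{4}$$
In an irregular episode, (4) holds after adding $L+10$ to the right side.

*Step 3: summation.* With $\widehat c_t$ in place of $c_t$, the first term of (4) sums to at most $41\sqrt T+9\gamma T$. This is the standard bound for projected gradient descent with gradients in $[-9,9]$.

By the maximal Azuma inequality, restoring $c_t$ costs $\mathcal O(\sqrt{T\ln(6/\delta)})$. By linearity, it suffices to apply the inequality for $p\in\{0,1\}$.

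Since $\widehat c_t$ and $y_t$ are conditionally independent, the increment of $M_t$ has conditional mean $c_t\zeta_t$. Test 3 keeps $M_t\le\sqrt{KT}+1$ up to the hand-over. The same inequality gives $\sum c_t\zeta_t\le\sqrt{KT}+\mathcal O(\sqrt{T\ln(6/\delta)})$.

Finally, $\sum_t\psi_t/\sqrt{1+\sum_{s<t}\psi_s}\le2\sqrt T$ for any numbers $\psi_t\in[0,1]$. So the last two terms of (4) sum to $\mathcal O(L\kappa\sqrt{KT\ln T})$. ∎

**Proof of Lemma 4.** (a) The uniform policy reaches every state properly with probability at least $1/(2S)$. So (3) holds, and Test 1 fails with probability at most $|X|e^{-T_0/(16S)}=o(1)$.

For each pair, $\exp(\frac12\sum_{s<t}q_s-N_t)$ is a supermartingale. By Ville's inequality and (3), with probability at least $1-|X||A|/T^2$, all episodes and pairs satisfy
$$1+\sum_{s<t}\psi_s\le1+64K(N_t+2\ln T)\le256\,KN_t^+\ln T.$$
This gives $\min\{1,\kappa/\sqrt{N_t^+}\}\le e_t$. Since $r=g$ and the losses lie in $[0,1]$, Definition 1 then implies that Test 2 always passes.

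(b) Let $\tau$ be the first episode in which Test 3 fails, or $T$ if there is none. Then $M_\tau$ is a stopped martingale with increments bounded by one, plus $\sum_kB_k$, where
$$B_k=\sum_{t>T_0}\mathbb 1\{t\le\tau\}\,c_t\,\omega_t\,\nu_t(k)\,\langle P_k-\overline P_{t,k},f_t\rangle.$$
By Lemma 1(c), each inner product is at most $2.02\epsilon$ in absolute value. Since $\sum_t\nu_t(k)\le n+1$ and $\omega_t\le1/8$, we get $|B_k|\le\epsilon n$.

The prior and the likelihood factor over $k$, so the $P_k$ are independent given $\mathcal F_t$. Take $k\ne k'$ and $s\le t$. Term $s$ of $B_k$ is determined by $(\mathcal F_t,P_k)$, while term $t$ of $B_{k'}$ has mean zero given $(\mathcal F_t,P_k)$. By symmetry, $\mathbb E[B_kB_{k'}]=0$. Consequently,
$$\mathbb EM_\tau^2\le2T+2K\epsilon^2n^2=(2+b/4)T.$$
By Markov's inequality, the test fails with probability at most $(2+b/4)/K=o(1)$. ∎

## C Lower Bounds

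We analyze PROBE$^\circ$ first. Its behavior in the tree follows a fixed schedule, so the visited elements of $\mathcal K$ are independent across episodes. We draw in advance an i.i.d. sequence from each $P_k$, and reveal one entry at each visit. The visits are then independent of these sequences, of $P$ and of the codebook. Their law does not depend on the dual rule.

For $t>T/2$ and $k\in\mathcal K$, the count $N_t(k)$ has mean between $n/4-1$ and $n+1$. Chernoff bounds give
$$\mathbb P\big(N_t(k)\notin[n/8,2n]\big)\le e^{-\Omega(n)}.\tag{5}$$

**Proof of Theorem 1.** Call episode $t$ critical if the sample observed from $k_t$ before it is critical. Draw the codebook at random. By Lemma 2 and (5), for each $t>T/2$, with probability at least $1/25$ the codebook is separated and episode $t$ is critical.

Hence some separated codebook makes the expected number of critical episodes after $T/2$ at least $T/50$. Fix it. This choice depends only on $b$, $|A|$ and $T$.

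Now fix a dual rule and draw $P$ from the prior. Let $t>T/2$ be critical, with witness $(i,\theta)$. We claim that
$$\mathbb P\big(|V^{\pi_t}(g)-5/2|\ge\epsilon/100\ \big|\ \mathcal F_t\big)\ge1/5.\tag{6}$$
If $\omega_t=0$, the deviation equals $|p_t-1/2|\ge1/6$, so (6) holds.

Otherwise, condition also on $(P_k)_{k\ne k_t}$. This does not change the posterior of $P_{k_t}$. Under this conditioning,
$$V^{\pi_t}(g)=\text{constant}+\omega_t\nu_t(k_t)\langle P_{k_t},f_t\rangle,\qquad\omega_t\nu_t(k_t)\ge1/16.$$
By Lemma 1(c) and separation, the inner product is at least $0.99\epsilon$ when $\theta_i=\theta$, and at most $0.51\epsilon$ otherwise. Each case has probability at least $1/5$. The two resulting ranges of $V^{\pi_t}(g)$ are at least $0.03\epsilon$ apart. Any fixed number is therefore at distance at least $\epsilon/100$ from one of the ranges. This proves (6).

Let $G$ count the episodes with $|V^{\pi_t}(g)-5/2|\ge\epsilon/100$. Then $\mathbb EG\ge T/250$ and $G\le T$, so $\mathbb P(G\ge T/500)\ge1/500$. On this event, (2) gives
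$$R_T+V_T\ge\frac{\epsilon T}{50000}=\frac{\sqrt{bKT/8}}{50000}\ge c\,|X|^{3/4}\sqrt{|A|T}.$$

By Lemmas 1(a) and 4, no test fails with probability $1-o(1)$, and then PROBE($\mathsf B$) coincides with PROBE$^\circ$. Lemma 3 with $\delta=1/T$ bounds its regret. For large $b$, all these events hold together with probability at least $1/1000$ under the prior. The same is therefore true for some fixed $P$. ∎

**Proof of the lower bound in Corollary 1.** Let the learner be PROBE$^\circ$ with the codebook above and all losses zero. By symmetry, $p_t=1/2$ throughout, so $\omega_t=1/8$ for $t>T_0$. The proof of (6) applies with any $\mathcal F_t$-measurable prediction in place of $5/2$. Summing over the critical episodes gives the bound. ∎

**Proof of Theorem 2.** Take $\kappa=2\sqrt\iota$, and let $P_k=U$ for every $k$. Define
$$\widehat U_t=\sum_k\nu_t(k)\widehat P_t(\cdot\mid k),\qquad f_t=-\operatorname{sign}(\widehat U_t-U),\qquad v_t=\langle U,f_t\rangle.$$
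Then $\zeta_t=0$ and $V^{\pi_t}(g)=2+p_t$. In particular $M_t$ is a martingale, so Test 3 fails with probability at most $1/K$. By Lemmas 3 and 4(a), it remains to bound $V_T$ from below for PROBE$^\circ$, on the event of Lemma 4(a).

*Step 1: the empirical model hides a violation.* By (5) and the upper bound on $T$, with probability $1-o(1)$ we have $N_t(k)\in[n/8,2n]$ for all $k$ and all $t>T/2$. Condition on such a sequence of visits. Jensen's inequality gives
$$\mathbb E\|\widehat U_t-U\|_1\ge\tfrac12\,\mathbb E\|\widehat P_t(\cdot\mid k_t)-U\|_1=\Omega(\sqrt{S/n}).$$
The last step holds because a $\mathrm{Bin}(N,1/S)$ variable with $N\ge S$ has mean absolute deviation $\Omega(\sqrt{N/S})$.

Changing one sample from $k$ changes the norm by at most $2\nu_t(k)/N_t(k)$. The squares of these bounds, over all samples, sum to at most $32/n$. By McDiarmid's inequality, there is $\Delta=\Theta(\sqrt{S/n})$ such that $\|\widehat U_t-U\|_1>8\Delta$ for all $t>T/2$, except with probability $Te^{-\Omega(S)}=o(1)$.

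We have $\underline g_t\le g$ and $g\ge0$. Also $\widehat P_t\le P$ entrywise outside $\mathcal K$, since those transitions are deterministic. Therefore
$$V^{\pi_t,\widehat P_t}(\underline g_t)\le2+p_t-\omega_t\|\widehat U_t-U\|_1.$$
As $\Delta\le1/6$, it follows that $\lambda_t=0$ whenever $t>T/2$ and $p_t\le1/2+\Delta$.

*Step 2: the primal algorithm stays infeasible.* If $\sum_{s\le T/2}(1-p_s)<T/8$, then $V_T\ge T/8-1$ and we are done. Otherwise, for all $t>T/2$,
$$e_t^\circ\le e_{t,0}=\mathcal O\big(\kappa\sqrt{\ln T/n}\big)=\mathcal O(S^{-3/4}).$$
Here $4(1+\Lambda)\le10L$. So, when $\lambda_t=0$, the gradient in Line 5 of Algorithm 1 is at most
$$-\frac1{10L}+2e_t^\circ+8e_{t,0}\le-\frac1{20L}.$$

Thus, after episode $T/2$, the number $p_t$ increases by at least $1/(20L\sqrt T)$ whenever it is at most $1/2+\Delta$. It never moves by more than $9/\sqrt T\le\Delta/2$. Within $20L\sqrt T\le T/4$ episodes it exceeds $1/2+\Delta$, and afterwards it stays above $1/2+\Delta/2$. Hence $V_T\ge\Delta T/10=\Omega(\sqrt{SKT})$, as claimed. ∎

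## D Upper Bounds

**Proof of Lemma 5.** Fix a pair and a phase $J$. Write $P$ for the next-state distribution of the pair, and $S'\le|X|$ for the size of the next layer. Index the estimates $Q^j$, queries $f_{j,i}$ and gradients $G_j$ by the visit number $j$.

*Step 1: the starting point is close to $P$.* Suppose $N=J-1\ge1$, and let $D(x')$ count the transitions to $x'$ in the first $N$ visits. Apply Bernstein's inequality with a union bound over all pairs, phases and next states. With probability $1-\delta$,
$$(NP(x')-D(x'))^2\le\mathcal O(\iota^2)(D(x')+1),\qquad NP(x')\le\mathcal O(\iota)(D(x')+1).$$
Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(P\|Q^J)\le\sum_{x'}\frac{\big(NP(x')-D(x')+S'P(x')-1\big)^2}{(N+S')(D(x')+1)}\le\mathcal O\Big(\frac{S'\iota^2+S'^2\iota/N}{N+S'}\Big)\le\mathcal O\Big(\frac{|X|\iota^2}{J}\Big).$$
The final bound also holds for $J=1$, since $Q^1$ is uniform.

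*Step 2: the error in one phase.* Put $a_j^2=\frac1m\sum_i\langle Q^j-P,f_{j,i}\rangle^2$ and $h_j=\langle Q^j-P,G_j\rangle$. We have $\|G_j\|_\infty\le2$. The standard exponential-weights bound with step size $\eta=\sqrt{|X|}/J$ gives
$$\sum_jh_j\le\mathrm{KL}(P\|Q^J)/\eta+2\eta J=\mathcal O(\iota^2\sqrt{|X|}).$$

The queries are fixed before the next state is drawn. Conditionally on that moment, $h_j$ has mean $a_j^2$ and satisfies $|h_j|\le2a_j$. By Hoeffding's lemma, $\exp(\sum_j(a_j^2/8-h_j/4))$ is a supermartingale. Hence, with probability $1-\delta$, every pair and phase satisfies
$$\sum_ja_j^2\le2\sum_jh_j+\mathcal O(\iota)=\mathcal O(\iota^2\sqrt{|X|}).$$
By Cauchy–Schwarz, $\sum_ja_j=\mathcal O(\iota|X|^{1/4}\sqrt J)$ in phase $J$. Summing over phases gives $\mathcal O(\iota|X|^{1/4}\sqrt{N_{T+1}(x,a)})$ for the pair $(x,a)$.

*Step 3: summing over pairs.* Define $a_t(x,a)\le2$ by the same formula in every episode, whether or not the pair is visited. The Bellman equations give
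$$V^{\pi_t,Q_t}(u)-V^{\pi_t}(u)=\sum_{x,a}q_t(x,a)\big\langle Q_t(\cdot|x,a)-P(\cdot|x,a),\,V^{\pi_t,Q_t}(\cdot,u)\big\rangle.$$
Thus $\mathcal E\le mL\sum_t\sum_{x,a}q_t(x,a)a_t(x,a)$.

By Azuma's inequality, replacing $q_t$ with the visit indicators changes the double sum by $\mathcal O(L\sqrt{T\iota})$. The result follows from Step 2, the bound $\sum_{x,a}\sqrt{N_{T+1}(x,a)}\le\sqrt{L|X||A|T}$, and $L\le|X|$. ∎

Taking $m=1$ and $u_{t,1}=g$ proves the upper bound in Corollary 1.

**Proof of Theorem 3.** We follow the exact-penalty argument of Stradi et al. (2024). Put
$$\mathrm{reg}_t=\mathrm{OPT}-V^{\pi_t}(r),\qquad\mathrm{vio}_t=\sum_i[V^{\pi_t}(g_i)-\alpha_i]^+.$$
Mix the occupancy measure of $\pi_t$, with weight $\rho/(\rho+\mathrm{vio}_t)$, with that of a policy attaining $\rho$. The mixture is feasible, so
$$\mathrm{reg}_t+(L/\rho)\,\mathrm{vio}_t\ge0.\tag{7}$$

By Hoeffding's and Azuma's inequalities, with probability $1-\mathcal O(\delta)$ we have $r\le\overline r_t\le r+2\xi_t$ and $g_i-2\xi_t\le\underline g_{t,i}\le g_i$ throughout, and also $\sum_tV^{\pi_t}(\xi_t)=\widetilde{\mathcal O}(\sqrt{L|X||A|T})$. On this event, feasibility of $\pi^*$ gives
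$$4(1+m\Lambda)\,\mathrm{Reg}_T\ge\sum_t\Big(\mathrm{reg}_t-2V^{\pi_t}(\xi_t)+\sum_i\lambda_{t,i}\big(V^{\pi_t}(\underline g_{t,i})-\alpha_i\big)\Big).\tag{8}$$

For all real $s,\hat s$ we have $s\,\mathbb 1\{\hat s>0\}\ge[s]^+-|s-\hat s|$. Apply this with $s=V^{\pi_t}(\underline g_{t,i})-\alpha_i$ and $\hat s=V^{\pi_t,Q_t}(\underline g_{t,i})-\alpha_i$. Then (8) yields
$$\sum_t(\mathrm{reg}_t+\Lambda\,\mathrm{vio}_t)\le B:=(1+m\Lambda)\Big(4[\mathrm{Reg}_T]^++2\sum_tV^{\pi_t}(\xi_t)\Big)+\Lambda\mathcal E.$$
By (7), each summand on the left is at least $[\mathrm{reg}_t]^++\mathrm{vio}_t/\rho$. Hence $\max\{\rho R_T,V_T\}\le\rho B$. Lemma 5 and the bound $\rho(1+m\Lambda)\le4mL$ finish the proof. ∎

**The weak metrics.** For completeness, we recall the standard argument behind the first row of the table. Keep the loss in (1), but update each $\lambda_{t,i}\in[0,\Lambda]$ by gradient ascent on the realized episode cost minus $\alpha_i$. The gradient-ascent regret bound and Azuma's inequality give, with high probability,
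$$\sum_t\lambda_{t,i}\big(V^{\pi_t}(g_i)-\alpha_i\big)\ge\Lambda\Big[\sum_t\big(V^{\pi_t}(g_i)-\alpha_i\big)\Big]^+-\widetilde{\mathcal O}(\Lambda L\sqrt T).$$
Insert this in (8), and apply (7) to the average occupancy measure. This bounds the weak regret by $B$ and the weak violation by $\rho B$, with $\mathcal E$ replaced by $\widetilde{\mathcal O}(mL\sqrt T)$.
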